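\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{One Participant Generically Learns All Costs and Links in Peer-to-Peer Frequency Control of Units with Identical Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the consensus-plus-global-innovation frequency controller of Wu, Kar and Hug, no resource transmits its cost coefficient. We ask how much the controller reveals nevertheless. Consider $n$ resources with quadratic costs and identical, known linear dynamics, starting from rest on an arbitrary connected, undirected, unweighted communication graph. We prove that, for all costs outside an algebraic hypersurface, the exact record that one participant collects in $2n-1$ time slots determines the whole graph and every cost coefficient, up to renaming the other resources. The participant injects no signal and needs no prior knowledge of the graph. The proof is a monodromy argument, which shows that one generic transfer function fixes the mean exit times of a random walk from all proper sets of resources containing the participant. We also treat resources with known first-order lags and no droop. For generic lags and costs, $2n$ exact values of the broadcast power mismatch after one load step then determine the labeled graph and all costs. These are uniqueness results: we do not give an efficient reconstruction algorithm, and the precision required grows with $n$.
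\end{abstract}

\section{Introduction}

Generation costs are commercially sensitive, and one reason to distribute the control of a power system is that each resource can keep its cost function to itself. Yet the costs shape the transients of the controller, and every resource observes some of these transients. A parameter that is never transmitted may therefore still be disclosed.

\subsection{Scope of the Work}

We study this issue for the secondary frequency controller of Wu, Kar and Hug \cite{wkh}. In each time slot, every resource takes an equal share of a broadcast power mismatch, called the global innovation. It then shifts its output according to the differences between its marginal cost and those of its neighbors. The authors show, for instantaneous resources on a sufficiently connected graph, that the dispatch stays close to optimal. They point out that this is achieved without giving cost parameters to the neighbors or to the control center.

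The global innovation has a side effect. It excites all resources in a known direction, so every load change is an identification experiment. A participant sees only one scalar transfer function in this experiment, with $2n-2$ free coefficients. The unknowns are the costs and $\binom n2$ possible links, most of which may be far away. We determine what this one transfer function says about them.

\subsection{Related Work}

Several cost inference attacks are known. Mandal attacks a consensus-based dispatch protocol in \cite{mandal}. Farokhi \emph{et al.} study the recovery of a quadratic objective from intercepted gradient iterates in \cite{farokhi}. Wang and Srikantha recover cost coefficients from published prices and generation data in \cite{wang}. Kasis \emph{et al.} design frequency controllers that protect a unit's generation and demand from an eavesdropper on that unit's signals in \cite{kasis}. In our first result the observer sees nothing beyond its own neighborhood and does not know the network.

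Our work also belongs to the literature on network identification. Hayhoe \emph{et al.} recover the observable eigenvalues of a network from $2n$ output samples in \cite{hayhoe}; our Lemma~\ref{lem:record} is a standard realization argument of the same kind. Nabi-Abdolyousefi and Mesbahi use input-output data to narrow down the candidate consensus graphs in \cite{sieve}. Conditions for identifying the weights or edge dynamics of a \emph{known} graph are given in \cite{vw1,hendrickx}, and they restrict the graph or the placement of the sensors. For identical single-input single-output nodes and an arbitrary real interconnection matrix, van Waarde \emph{et al.} prove that identifiability requires $n$ independent inputs or $n$ independent outputs \cite[Thm.~5]{vw2}. We show that, for the interconnection matrices arising in \cite{wkh}, one input and one output generically suffice on every connected graph, up to relabeling. A Jacobian rank test cannot establish this. It does not compare different graphs, and generic local identifiability need not imply generic global identifiability even on a fixed graph \cite{hansson}.

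Some of our tools come from inverse spectral theory. The count of $p!$ solutions in Lemma~\ref{lem:match} parallels Friedland's count for inverse eigenvalue problems \cite{friedland}. We construct these solutions by separating scales, as in polyhedral homotopy methods \cite{hs}. Generic uniqueness up to symmetry was proved by Kappeler for isospectral potentials on periodic lattices \cite{kappeler}. Recovering an unknown graph from unlabeled generic data is the theme of Gortler \emph{et al.} in rigidity theory \cite{gtt}. We are not aware of an earlier result that recovers both an arbitrary connected graph and unknown node parameters from the single transfer function considered here.

\subsection{Our Contributions}

The question of this paper is: \emph{what can a party that simply follows the protocol learn about the costs and links of everyone else?} For connected unweighted graphs, a start from rest, and exact measurements, our answers are as follows.

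\begin{itemize}
\item \emph{Disclosure to One Participant:} Suppose that the resources have identical known dynamics. For costs outside an algebraic hypersurface, $2n-1$ slots of any participant's record determine the graph and all costs, up to relabeling (Theorem~\ref{thm:main}). This covers the instantaneous resources for which \cite{wkh} proves cost effectiveness. It also covers the governor-turbine model of \cite{wkh} with common time constants and droop.
\item \emph{Disclosure to the Control Center:} With identical dynamics, the aggregate signals do not depend on the costs or the links. With known first-order lags and no droop, the innovation and the total output determine the labeled graph and all costs, for generic lags and costs (Theorem~\ref{thm:center}).
\item \emph{Limits:} The observation time in Theorem~\ref{thm:main} is optimal within a factor of two. The exceptional costs can form a hypersurface, and the restriction on the link weights cannot be dropped.
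\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:transfer} reduces a participant's record to a transfer function, and Section~\ref{sec:ident} shows that this function identifies the system. Section~\ref{sec:lags} treats unequal lags. Section~\ref{sec:examples} gives examples and limits, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}

\subsection{Notations}

\begin{itemize}
\item $\Omega=\{1,\dots,n\}$, $n\ge2$: The resources. Resource $r$ is the observer.
\item $G$: The communication graph, always simple, undirected and connected.
\item $L$, $d_i$: The Laplacian of $G$ and the degree of $i$.
\item $G[U]$, $L[U]$: The induced subgraph and the principal submatrix on $U\subseteq\Omega$.
\item $a_i>0$, $\beta>0$: The quadratic cost coefficient of resource $i$, and the consensus gain.
\item $\alpha_i=2\beta a_i$, $m_i=1/\alpha_i$, and $K=L\diag(\alpha)$.
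\item $P_i(t)$: The regulation output of resource $i$ at the end of slot $t$. The total is $P_\Sigma(t)$.
\item $e_r$, $\one$: The $r$th unit vector and the all-ones vector.
\item $[k]=\{1,\dots,k\}$, and $x^S=\prod_{i\in S}x_i$.
\end{itemize}
Primes mark the corresponding objects of a second, competing system.

\subsection{State Space Model}

The marginal cost of resource $i$ is $2a_iP_i$. Eliminating the marginal costs from the update rule of \cite{wkh} gives the set points for slot $t+1$:
\begin{equation}\label{eq:law}
u(t+1)=(I-K)P(t)+n^{-1}w(t+1)\one .
\end{equation}
The global innovation $w(t+1)$ is the mismatch $\Delta P_L(t+1)-P_\Sigma(t)$, where $\Delta P_L$ is the load deviation, or an estimate of this mismatch computed from the frequency. We allow $w$ to be any sequence.

\begin{assumption}\label{as:same}
The resources start from rest and have the same known linear dynamics:
\begin{equation}\label{eq:unit}
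\chi_i(t+1)=\Phi\chi_i(t)+\Gamma u_i(t+1)+\eta(t+1),\qquad P_i=C\chi_i,\qquad \chi_i(0)=0 .
\end{equation}
Here $C\Gamma\ne0$, and $\eta$ is an arbitrary disturbance common to all resources.
\end{assumption}

Instantaneous resources correspond to $\Phi=0$, $\Gamma=C=1$, $\eta=0$. The governor-turbine model of \cite{wkh}, with common time constants and droop and with set points held over each slot, also has the form \eqref{eq:unit}. There $\eta$ is the contribution of the droop term, which is common because the area has one frequency, and $C\Gamma>0$ is the step response of a unit after one slot. The swing equation and any tie lines enter only through $w$ and $\eta$. No stability assumption will be needed.

\subsection{Generic Parameters}

We call a vector \emph{generic} if its coordinates are algebraically independent over $\Q$. Almost every real vector is generic. We use three standard facts from algebraic geometry in characteristic zero.

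\begin{itemize}
\item \emph{Jacobian criterion:} $p$ polynomials in $p$ variables are algebraically independent if and only if their Jacobian determinant is not the zero polynomial.
\item \emph{B\'ezout's bound:} the number of nonsingular solutions of a square polynomial system is at most the product of the degrees.
\item \emph{Chevalley's theorem:} a coordinate projection of a complex set defined by a Boolean combination of polynomial equations over $\Q$ is again such a set. If such a set has no generic point, it lies in the zero set of a nonzero integer polynomial.
\end{itemize}

\section{The Record of One Participant}\label{sec:transfer}

In this section we show that the record of resource $r$ determines one rational function. We then express the coefficients of this function through the graph and the costs.

\subsection{Reduction to a Transfer Function}

Define
\begin{equation}\label{eq:g}
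g(s)=s\,e_r^T(sI+K)^{-1}\one=\sum_{k\ge0}\mu_ks^{-k},\qquad \mu_k=e_r^T(-K)^k\one .
\end{equation}
Let $t_0$ be the first slot with $P_\Sigma(t_0)\neq0$. We assume that there is one.

\begin{lemma}\label{lem:record}
Under Assumption~\ref{as:same}, the values of $P_r(t)$ and $P_\Sigma(t)$ for $t\le t_0+2n-2$ determine $n$ and $g$.
\end{lemma}

\pf Let $\tilde\chi_i$ be $\chi_i$ minus the average state. Since $\one^TK=0$, equations \eqref{eq:law} and \eqref{eq:unit} give
\[
\tilde\chi_i(t+1)=(\Phi+\Gamma C)\tilde\chi_i(t)-\Gamma\,(KP(t))_i .
\]
In terms of the formal series $\hat P=\sum_tP(t)\zeta^t$, this says
\begin{equation}\label{eq:series}
\hat P-n^{-1}\hat P_\Sigma\one=-Q K\hat P,\qquad Q=\sum_{k\ge1}C(\Phi+\Gamma C)^{k-1}\Gamma\,\zeta^k .
\end{equation}
Hence
\begin{equation}\label{eq:tri}
\hat P_r=n^{-1}\hat P_\Sigma\sum_{k\ge0}\mu_kQ^k .
\end{equation}
As $\mu_0=1$, we get $P_r(t_0)=P_\Sigma(t_0)/n$, which determines $n$. The coefficient of $\zeta^{t_0+k}$ in \eqref{eq:tri} is $n^{-1}P_\Sigma(t_0)(C\Gamma)^k\mu_k$ plus a known combination of $\mu_0,\dots,\mu_{k-1}$. So the data determine $\mu_0,\dots,\mu_{2n-2}$.

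Write $\det(sI+K)=s\psi(s)$. Then $\psi$ has degree $n-1$ and $g\psi$ is a polynomial. If a second system has the same $\mu_0,\dots,\mu_{2n-2}$, the polynomial $(g-g')\psi\psi'$ is $O(1/s)$ at infinity. It is therefore zero. \done

\noindent\emph{Remark:} A participant does not have to be told $P_\Sigma$. It knows $n$, its own output $P_r$, and its own consensus term $(KP)_r$, and row $r$ of \eqref{eq:series} then gives $P_\Sigma$.

\subsection{Poles and Zeros}

For $r\in U\subsetneq\Omega$, put
\begin{equation}\label{eq:h}
h(U)=d_r\,e_r^TL[U]^{-1}\one=\sum_{k\ge0}\ \sum_{r=v_0,v_1,\dots,v_k}\ \prod_{j=1}^k\frac1{d_{v_j}},
\end{equation}
where the inner sum is over walks in $G[U]$ and degrees are taken in $G$. The second expression is the Neumann series of $L[U]^{-1}$. It converges because a random walk on the connected graph $G$ leaves $U$ almost surely. Thus $h(U)$ is a positive rational number and $h(\{r\})=1$. In probabilistic terms, $h(U)/d_r$ is the mean exit time from $U$ of the walk with generator $-L$ started at $r$.

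Let $\tau$ be the number of spanning trees of $G$, and let $W=\Omega\setminus\{r\}$. Define
\[
f_S=\frac{\det L[\Omega\setminus S]}{\tau}\quad(S\subseteq\Omega),\qquad
c_S=\frac{f_S\,h(\Omega\setminus S)}{d_r},\quad b(S)=\frac1{h(\Omega\setminus S)}\quad(\emptyset\ne S\subseteq W).
\]
The empty determinant is $1$. We have $f_\emptyset=0$, and $f_S>0$ otherwise. By the matrix-tree theorem all cofactors of $L$ equal $\tau$, so $f_{\{i\}}=1$. For $x=(m_i)_{i\in W}$ and $1\le k\le n$, set
\begin{equation}\label{eq:NB}
N_k=\sum_{|S|=k}c_Sx^S,\qquad B_k=\sum_{|S|=k}c_Sb(S)x^S,\qquad A_k=\sum_{|S|=k-1}f_{S\cup\{r\}}x^S,
\end{equation}
with all sums over $S\subseteq W$. Note that $B_{n-1}=N_{n-1}$.

\begin{lemma}\label{lem:coprime}
We have $g=N/D$, where
\begin{equation}\label{eq:ND}
N(s)=n+\sum_{k=1}^{n-1}N_ks^k,\qquad D(s)=\sum_{k=1}^n(A_k+d_r\alpha_rB_k)s^{k-1}.
\end{equation}
Both polynomials have degree $n-1$. If $\alpha$ is generic, they are coprime.
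\end{lemma}

\pf Expansion in principal minors and Cramer's rule give
\[
F(z):=\frac{\det(L+\diag z)}{\tau}=\sum_{S\subseteq\Omega}f_Sz^S,\qquad
E(z):=F(z)\,e_r^T(L+\diag z)^{-1}\one=n+\sum_{\emptyset\ne S\subseteq W}c_Sz^S .
\]
Since $(sI+K)^{-1}=\diag(m)(L+s\diag m)^{-1}$, we have $g=sm_rE(sm)/F(sm)$. This is \eqref{eq:ND}, with $N=E(sm)$ and $D=F(sm)/(sm_r)$. Both leading coefficients are positive multiples of $x^W$.

The polynomial $F$ is irreducible. Indeed, suppose that $F=F_1F_2$ with nonconstant factors. They have no variable in common, since $F$ has degree one in each variable. As $F(0)=0$, we may assume $F_1(0)=0$. Take a variable $z_j$ of $F_2$ and set all other variables to zero. Then $F_1F_2=0$, whereas $F=z_j$, a contradiction.

The nonzero polynomial $E$ does not involve $z_r$, while $F$ does, so $E$ and $F$ are coprime. Regard $m$ as a vector of indeterminates. The substitution $z=sm$ is an isomorphism from $\Q[z,s^{\pm1}]$ to $\Q[m,s^{\pm1}]$. Hence the only possible common irreducible factor of $E(sm)$ and $F(sm)$ is $s$, which is excluded by $E(0)=n$. By Gauss's lemma they are coprime in $\Q(m)[s]$. This remains true at a generic value of $m$. \done

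\section{Identifiability Analysis}\label{sec:ident}

The argument has three parts. If the entries of $x$ have widely separated sizes, then $B_k/N_k$ is close to $b(S)$, where $S$ consists of the $k$ cheapest resources in $W$. The true costs need not be separated. We first show that an equality of transfer functions at one generic point can nevertheless be transported to every such ordering, with one consistent matching of the resources. We then recover the graph from $b$, and finally the costs.

\subsection{Matching the Resources}

The following lemma does not involve a graph.

\begin{lemma}\label{lem:match}
Let $W$ be a set of size $p\ge1$. For nonempty $S\subseteq W$, let $c_S>0$ and $b(S)$ be rational numbers, and define $N_k,B_k$ by \eqref{eq:NB}. Let $W',c',b'$ be a second such collection with $|W'|=p$. Suppose that $x\in\C^W$ is generic, that $x'\in\C^{W'}$, and that $N_k(x)=N'_k(x')$ for all $k\in[p]$.
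\begin{enumerate}
\item[(a)] The coordinates of $x'$ are algebraic over $\Q(x)$.
\item[(b)] If also $B_k(x)=B'_k(x')$ for all $k\in[p]$, there is a bijection $\pi:W\to W'$ with two properties. First, $b'(\pi S)=b(S)$ for all nonempty $S$. Second, if $c'_{\pi S}=c_S$ for all nonempty $S$, then $x'_{\pi(i)}=x_i$ for all $i$.
\end{enumerate}
\end{lemma}

\pf \emph{Step 1: One solution for each ordering.} Take variables $\xi_1$ and $\theta=(\theta_1,\dots,\theta_{p-1})$. Put $\xi_{j+1}=\xi_j\theta_j$ and $\nu_k=\xi_1\cdots\xi_k$. We solve the system $N_k=\nu_k$, $k\in[p]$.

For an ordering, that is, a bijection $\sigma:[p]\to W$, substitute $\xi_jy_j$ for the unknown indexed by $\sigma(j)$. After division by $\nu_k$, the system becomes
\begin{equation}\label{eq:chart}
\sum_{J\subseteq[p],\,|J|=k}c_{\sigma J}\,\theta^{\delta(J)}y^J=1\quad(k\in[p]),\qquad
\delta_l(J)=\min(|J|,l)-|J\cap[l]|\ge0,
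\end{equation}
where $\theta^{\delta}=\prod_l\theta_l^{\delta_l}$. The function $B_k/\nu_k$ becomes
\begin{equation}\label{eq:phi}
\sum_{|J|=k}c_{\sigma J}\,b(\sigma J)\,\theta^{\delta(J)}y^J .
\end{equation}
Among sets of size $k$, only $J=[k]$ has $\delta(J)=0$. On the set where all $y_j\ne0$, use the coordinates $X_k=c_{\sigma[k]}y_1\cdots y_k$. At $\theta=0$, system \eqref{eq:chart} reads $X_1=\dots=X_p=1$. The implicit function theorem gives a holomorphic solution $y^\sigma(\theta)$ near $0$, with nonvanishing coordinates.

Let $x^\sigma$ be the resulting solution of $N=\nu$. Its coordinate $\sigma(j)$ is $\xi_j$ times a nonvanishing function, so the $p!$ solutions $x^\sigma$ are distinct. Let $\phi^\sigma_k(\theta)$ be the value of \eqref{eq:phi} at $y^\sigma(\theta)$. Then
\begin{equation}\label{eq:corner}
\phi^\sigma_k(0)=b(\sigma[k]).
\end{equation}
Define $x'^{\sigma'}$ and $\phi'^{\sigma'}$ in the same way for the second collection.

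\emph{Step 2: One pair of orderings matches.} Let $\mathcal F$ be an algebraic closure of the field of meromorphic germs in $(\xi_1,\theta)$ at the origin. The $\nu_k$ are algebraically independent. Hence every solution of $N=\nu$ or $N'=\nu$ in $\mathcal F^p$ has algebraically independent coordinates over $\Q$. Since solutions exist, the polynomials $N'_k$ are algebraically independent too. Their Jacobian determinant is thus a nonzero polynomial over $\Q$, and it vanishes at no solution. By B\'ezout's bound, $N'=\nu$ has at most $1\cdot2\cdots p$ solutions. These are therefore exactly the $x'^{\sigma'}$.

Fix $\sigma$. Since $x$ is generic, $x\mapsto x^\sigma$ defines a field embedding $\iota:\Q(x)\to\mathcal F$, and $\iota(N_k(x))=\nu_k$. So the $p$ numbers $N'_k(x')=N_k(x)$ are algebraically independent. The field $\Q(x')$ contains them and has transcendence degree at most $p$, so it is algebraic over the field they generate. This proves (a).

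Extend $\iota$ to $\Q(x,x')$. Then $\iota(x')$ solves $N'=\nu$, so $\iota(x')=x'^{\sigma'}$ for some $\sigma'$. Under the hypothesis of (b), applying $\iota$ gives an identity of germs,
\begin{equation}\label{eq:same}
\phi^\sigma=\phi'^{\sigma'} .
\end{equation}

\emph{Step 3: A match survives adjacent exchanges.} Suppose that \eqref{eq:same} holds for some pair $\sigma,\sigma'$, and let $1\le q<p$. Obtain $\tilde\sigma,\tilde\sigma'$ by exchanging positions $q$ and $q+1$ in both orderings. We claim that $\phi^{\tilde\sigma}=\phi'^{\tilde\sigma'}$.

Restrict \eqref{eq:chart} to the axis on which $\theta_l=0$ for $l\ne q$. For $k\ne q$, only $J=[k]$ survives. For $k=q$, a surviving set satisfies $[q-1]\subset J\subset[q+1]$. With $c_\emptyset=X_0=1$, the system on the axis is
\[
X_k=1\quad(k\ne q),\qquad X_q+\kappa\theta_q\frac{X_{q-1}X_{q+1}}{X_q}=1,\qquad
\kappa=\frac{c_{\sigma[q]}\,c_{\tilde\sigma[q]}}{c_{\sigma[q-1]}\,c_{\sigma[q+1]}}>0 .
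\]
Its solutions have
\begin{equation}\label{eq:root}
X_q=\tfrac12\Bigl(1\pm\sqrt{1-4\kappa\theta_q}\Bigr).
\end{equation}
For $\theta_q\notin\{0,1/(4\kappa)\}$, both roots are nonzero and simple, so both give nonsingular solutions of \eqref{eq:chart}. For small $\theta_q$, the plus sign gives $y^\sigma$.

The minus sign gives the solution belonging to $\tilde\sigma$. To see this, put $\tilde y_q=\theta_qy_{q+1}$, $\tilde y_{q+1}=y_q/\theta_q$, and $\tilde y_j=y_j$ otherwise. Wherever $\theta_q\ne0$, this invertible substitution turns \eqref{eq:chart} and \eqref{eq:phi} for $\sigma$ into the same expressions for $\tilde\sigma$. For solutions on the axis it gives $\tilde X_q=1-X_q$, and $\kappa$ is unchanged. It therefore exchanges the signs in \eqref{eq:root}.

The second collection behaves in the same way, with a constant $\kappa'$ that may differ from $\kappa$. Choose a polydisc about $0$ on which all the solutions of Step 1 are holomorphic. Choose a loop in the axis, based at a small $\theta_q>0$ in this polydisc, that avoids $0$ and has winding number one about each of $1/(4\kappa)$ and $1/(4\kappa')$.

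By nonsingularity and the implicit function theorem, $y^\sigma$ and $y'^{\sigma'}$ continue along the loop as holomorphic germs in \emph{all} the variables $\theta$. Identity \eqref{eq:same} persists under this continuation. Both square roots change sign. By local uniqueness of nonsingular solutions, the continued identity reads $\phi^{\tilde\sigma}=\phi'^{\tilde\sigma'}$ near the base point. It then holds on the whole polydisc, which proves the claim.

\emph{Step 4: Conclusion.} Let $\pi=\sigma'\circ\sigma^{-1}$ for the pair found in Step 2. Adjacent exchanges generate all permutations, so Step 3 gives $\phi^{\omega}=\phi'^{\pi\circ\omega}$ for every ordering $\omega$. Every nonempty $S$ is an initial segment of some ordering, and \eqref{eq:corner} yields $b(S)=b'(\pi S)$.

If $c'_{\pi S}=c_S$ for all $S$, the systems \eqref{eq:chart} for $\sigma$ and $\sigma'$ coincide. Then $\iota(x'_{\pi(i)})=\iota(x_i)$, and $\iota$ is injective. \done

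\subsection{Recovery of the Graph}

\begin{lemma}\label{lem:graph}
Let $G,G'$ be connected graphs on $\Omega$ with the same observer $r$. If $h(U)=h'(U)$ for all $r\in U\subsetneq\Omega$, then $G=G'$.
\end{lemma}

\pf We may assume $n\ge3$. By inclusion-exclusion in \eqref{eq:h}, the function $h$ determines, for $r\in U\subsetneq\Omega$, the total weight of the walks from $r$ whose vertex set is exactly $U$. This weight is positive if and only if $G[U]$ is connected. Thus $G$ and $G'$ have the same connected sets containing $r$; this includes $\Omega$ by hypothesis. In particular, $r$ has the same neighbors in both graphs, so $d_r=d'_r$.

Suppose that $L\ne L'$. Choose a minimal connected set $U\ni r$ with $L[U]\ne L'[U]$. Then $|U|\ge2$. Let $T$ be the set of $v\in U\setminus\{r\}$ for which $U\setminus\{v\}$ is connected. This set is the same for both graphs. It contains every leaf other than $r$ of every spanning tree of $G[U]$, so it is nonempty. By minimality, any position $(i,j)$ at which $L[U]$ and $L'[U]$ differ satisfies $T\subseteq\{i,j\}$. There are two cases.

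\begin{itemize}
\item If $T=\{v,v'\}$ has two elements, the matrices differ only in the presence of the edge $vv'$. Their diagonals agree.
\item If $T=\{v\}$, a breadth-first search tree of $G[U]$ from $r$ is a path ending at $v$. Edges cannot skip a level of such a tree, so $G[U]$ is this path. Likewise $G'[U]$ is a path from $r$ to $v$. The two paths agree on $U\setminus\{v\}$, so they are equal. The matrices then differ only in that $d_v\ne d'_v$.
\end{itemize}

If $U=\Omega$, both cases contradict $L\one=L'\one=0$. Otherwise we use \eqref{eq:h}. In the first case one graph has strictly more walks, and the common walks have equal weights. In the second case the walks are the same, and those that visit $v$ are strictly heavier in one graph. Either way $h(U)\ne h'(U)$, a contradiction. \done

\subsection{Recovery of the Costs}

We can now prove the main result.

\begin{theorem}\label{thm:main}
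For every connected graph $G$ and every resource $r$, there is a nonzero integer polynomial $\Psi$ with the following property. Suppose that Assumption~\ref{as:same} holds and $\Psi(\alpha)\ne0$. Let $(G',r',\alpha')$ be any other system satisfying Assumption~\ref{as:same} with the same $\Phi,\Gamma,C$, with a connected graph of any size and any positive $\alpha'$. If
\[
P'_{r'}(t)=P_r(t)\quad\text{and}\quad P'_\Sigma(t)=P_\Sigma(t)\qquad\text{for all }t\le t_0+2n-2,
\]
then there is an isomorphism $\pi:G\to G'$ with $\pi(r)=r'$ and $\alpha'_{\pi(i)}=\alpha_i$ for all $i\in\Omega$.
\end{theorem}

\pf By Lemma~\ref{lem:record}, $n'=n$ and $g'=g$. We first derive the conclusion from these equalities when $\alpha$ is generic. In this step $\alpha$ and $\alpha'$ may be complex, with nonzero coordinates; Lemma~\ref{lem:coprime} holds unchanged for such vectors.

We have $ND'=N'D$, and $N,D$ are coprime. So $N$ divides $N'$. They have the same degree and the same constant term, hence $N'=N$ and $D'=D$.

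Let $\mathbb K$ be the algebraic closure of $\Q(x)$ in $\C$. By Lemma~\ref{lem:match}(a), all coordinates of $x'$ lie in $\mathbb K$. On the other hand $\alpha_r\notin\mathbb K$, because $\alpha$ is generic. The equality $D=D'$ reads
\begin{equation}\label{eq:coef}
A_k+d_r\alpha_rB_k=A'_k+d'_{r'}\alpha'_{r'}B'_k,\qquad 1\le k\le n,
\end{equation}
where all of $A_k,B_k,A'_k,B'_k$ lie in $\mathbb K$. For $k=n-1$ we have $B_{n-1}=B'_{n-1}=N_{n-1}\ne0$. Therefore
\begin{equation}\label{eq:shift}
d'_{r'}\alpha'_{r'}-d_r\alpha_r=(A_{n-1}-A'_{n-1})/N_{n-1}\in\mathbb K .
\end{equation}
Substituting this into \eqref{eq:coef} gives $\alpha_r(B_k-B'_k)\in\mathbb K$. Hence $B_k=B'_k$ for every $k$.

Take $\pi$ from Lemma~\ref{lem:match}(b), and put $\pi(r)=r'$. Then $h'(\pi U)=h(U)$ for all $r\in U\subsetneq\Omega$. By Lemma~\ref{lem:graph}, $\pi$ is a graph isomorphism. Consequently $c'_{\pi S}=c_S$, and Lemma~\ref{lem:match}(b) gives $\alpha'_{\pi(i)}=\alpha_i$ for $i\ne r$. Now $A'_{n-1}=A_{n-1}$ and $d'_{r'}=d_r$, so \eqref{eq:shift} gives $\alpha'_{r'}=\alpha_r$.

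It remains to construct $\Psi$. Consider the complex $\alpha$ with nonzero coordinates that admit a competitor on $n$ vertices with the same $\mu_0,\dots,\mu_{2n-2}$ but with no isomorphism as above. There are finitely many choices of $G'$, $r'$ and $\pi$, so Chevalley's theorem applies to this set. We have shown that it has no generic point. It therefore lies in the zero set of a nonzero integer polynomial $\Psi$. \done

A participant knows $\beta$ and can compute $P_\Sigma$. Under the hypotheses of Theorem~\ref{thm:main}, its record therefore fixes the graph together with the coefficient $a_i$ at every vertex. Only the names of the other resources remain unknown. An outsider who meters one resource and the total output learns the graph and all ratios $a_i/a_j$, even without knowing $n$ or $\beta$. The Appendix shows that, for generic costs in a bounded range, the conclusion tolerates sufficiently small errors.

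\section{Unequal Response Rates}\label{sec:lags}

We now turn to the control center, which sees only aggregate signals. Under Assumption~\ref{as:same}, the average state satisfies
\[
\bar\chi(t+1)=(\Phi+\Gamma C)\bar\chi(t)+n^{-1}\Gamma w(t+1)+\eta(t+1).
\]
This equation does not contain $K$, so the total output carries no information about the costs or the links. The situation changes when the resources respond at different rates.

\begin{assumption}\label{as:lag}
The resources start from $P(0)=0$ and have first-order lags without droop:
\[
P_i(t+1)=P_i(t)+\gamma_i\bigl(u_i(t+1)-P_i(t)\bigr),
\]
where the response rates $\gamma_i\in(0,1)$ are known to the observer.
\end{assumption}

\begin{theorem}\label{thm:center}
For every connected graph $G$ on $\Omega$, there is a nonzero integer polynomial $\Psi$ with the following property. Suppose that Assumption~\ref{as:lag} holds and $\Psi(\alpha,\gamma)\ne0$. Let $t_1$ be the first slot with $w(t_1)\ne0$. Then the values of $w(t)$ and $P_\Sigma(t)$ for $t\le t_1+2n-2$ determine $G$ and $\alpha$ uniquely among all connected graphs on $\Omega$ and all positive vectors.
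\end{theorem}

\pf Put $\rho_i=\alpha_i\gamma_i$, $M=L\diag(\rho)$ and $v_i=P_i/\gamma_i$. Then
\[
v(t+1)=(I-M)v(t)+n^{-1}w(t+1)\one,\qquad P_\Sigma=\gamma^Tv,
\]
and therefore
\[
\hat P_\Sigma=\frac{\hat w}{n(1-\zeta)}\sum_{k\ge0}\gamma^T(-M)^k\one\,\Bigl(\frac{\zeta}{1-\zeta}\Bigr)^k .
\]
As in Lemma~\ref{lem:record}, the data determine $\gamma^TM^k\one$ for $k\le2n-2$, and hence the function $\gamma^T(sI+M)^{-1}\one$. Let $M'=L'\diag(\rho')$, with $\rho'\in\C^n$, give the same function. By Chevalley's theorem, it suffices to prove $M'=M$ when $(\rho,\gamma)$ is generic. Indeed, the off-diagonal pattern of $M$ gives $G$, and its diagonal then gives $\rho$ and $\alpha$.

Apply Lemma~\ref{lem:coprime} with $\rho$ in place of $\alpha$ and any $r$. The function $e_r^T(sI+M)^{-1}\one=N/(sD)$ has a reduced denominator of degree $n$. So $(M,\one)$ is controllable and $(e_r^T,M)$ is observable. Since $\gamma$ is generic over $\Q(\rho)$, the pair $(\gamma^T,M)$ is also observable. It follows that $M'$ and $M$ have the same characteristic polynomial.

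For $n=2$, the trace $\rho_1+\rho_2$ and the number $\gamma^TM\one=(\gamma_1-\gamma_2)(\rho_1-\rho_2)$ determine $M$. Assume from now on that $n\ge3$.

Let $\mathbb K$ be the algebraic closure of $\Q(\rho)$ in $\C$. Let $\mathcal V\subseteq\C^n$ be the smallest variety defined over $\mathbb K$ that contains $\rho'$. Its dimension $d$ is the transcendence degree of $\mathbb K(\rho')$ over $\mathbb K$. Write $M_y=L'\diag(y)$. For every $y\in\mathcal V$, this matrix has the same characteristic polynomial as $M$.

Let $R(y)$ have the columns $(M_y^k-M^k)\one$ for $1\le k\le n-1$, and let $\ell$ be the rank of $R(\rho')$. Then $R(y)$ has rank at most $\ell$ throughout $\mathcal V$. The equality $\gamma^TR(\rho')=0$ imposes $\ell$ independent linear relations on $\gamma$ over $\mathbb K(\rho')$. Since $\gamma$ has transcendence degree $n$ over $\mathbb K$, we obtain $n\le d+(n-\ell)$, that is,
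\begin{equation}\label{eq:rank}
\ell\le d .
\end{equation}

Suppose that $d\ge1$, so that $\mathcal V$ is unbounded. Let $y_\infty$ be any limit of $y/\|y\|$ as $y\to\infty$ in $\mathcal V$. The characteristic polynomial is constant on $\mathcal V$, so $M_{y_\infty}$ is nilpotent. Let $S\ne\emptyset$ be the support of $y_\infty$. The principal minors of $M_{y_\infty}$ of order $|S|$ sum to $\det(L'[S])\,y_\infty^S$, which must vanish. This forces $S=\Omega$.

Thus the projective closure of $\mathcal V$ misses the codimension-two subspace of points at infinity with first coordinate zero. A projective variety of dimension at least two meets every such subspace, so $d=1$.

Since $y_\infty$ has full support, the range of $M_{y_\infty}$ is the hyperplane $\{z:\one^Tz=0\}$. A nilpotent matrix of rank $n-1$ is a single Jordan block, and every vector outside its range is cyclic. In particular $\one$ is cyclic. Divide column $k$ of $R(y)$ by $\|y\|^k$ and pass to the limit. The resulting columns $M_{y_\infty}^k\one$, $1\le k\le n-1$, are independent. Hence $\ell=n-1\ge2>d$, contradicting \eqref{eq:rank}.

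Therefore $d=\ell=0$. So $(M')^k\one=M^k\one$ for $k\le n-1$, and also for $k=n$ by the Cayley--Hamilton theorem. Thus $M'$ and $M$ agree on the basis $\one,M\one,\dots,M^{n-1}\one$. \done

\noindent\emph{Remark:} Suppose that the innovation is the exact mismatch and that the load makes a single step at slot $t_1$. Then $w(t_1)$ is the size of the step, and $P_\Sigma(t)=w(t_1)-w(t+1)$ for $t\ge t_1$. Under the hypotheses of Theorem~\ref{thm:center}, the $2n$ broadcast values $w(t_1),\dots,w(t_1+2n-1)$ therefore determine $G$ and $\alpha$ by themselves.

\section{Examples and Limits}\label{sec:examples}

In this section we examine the hypotheses of Theorem~\ref{thm:main}.

\subsection{Exceptional Costs}

If all costs are equal, then $K\one=0$ and $g=1$ on every graph. The equal shares are already optimal, and no transient occurs.

Exceptions also occur with distinct costs, and they can fill a hypersurface. Take $n=3$ and $r=3$, and write $\Sigma=\alpha_1+\alpha_2$ and $\Pi=\alpha_1\alpha_2$. The path centered at $r$ and the triangle have
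\[
g_{\rm path}=\frac{s^2+2\Sigma s+3\Pi}{s^2+(2\alpha_r+\Sigma)s+\alpha_r\Sigma+\Pi},\qquad
g_{\rm triangle}=\frac{s^2+3\Sigma s+9\Pi}{s^2+2(\alpha_r+\Sigma)s+3(\alpha_r\Sigma+\Pi)} .
\]
Every path with $3\alpha_r=\Sigma$ has the same $g$ as the triangle with $\alpha'_r=\alpha_r/2$, $\Sigma'=2\Sigma/3$ and $\Pi'=\Pi/3$. The costs of this triangle are real and positive, because $\Sigma^2\ge4\Pi$. For example, for any $\varepsilon>0$, resource $3$ cannot distinguish by its output the path with $\alpha=\varepsilon(48,18,22)$ from the triangle with $\alpha'=\varepsilon(8,36,11)$, unless it uses its knowledge of its own coefficient.

\subsection{Observation Time and Precision}

By \eqref{eq:tri}, the first $n$ slots from $t_0$ depend on $\alpha$ only through $\mu_1,\dots,\mu_{n-1}$. These $n-1$ polynomials cannot isolate a generic point of $\mathbb R^n$. So the conclusion of Theorem~\ref{thm:main} requires at least $n+1$ slots, even when the graph is known.

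The precision must also grow with $n$. There are at least $2^{\binom{n-1}2}/(n-1)!$ nonisomorphic connected graphs with a marked vertex, as one sees by joining $r$ to all other vertices. For a fixed total output, distinguishing all of them from $2n-1$ readings requires at least $n/4-O(\log n)$ bits per reading.

\subsection{Secret Link Weights}

Suppose that the $e$ links carry unknown positive real weights. Then $K$ has $n+e-1$ free parameters, while $g$ has at most $2n-2$. If $G$ contains a cycle, then $e\ge n$, and a generic $K$ is not determined by $g$, even locally. The unit weights used in \cite{wkh} thus play an essential role in Theorem~\ref{thm:main}.

\section{Future Work and Conclusions}\label{sec:end}

Keeping cost parameters local does not keep them secret in consensus-plus-global-innovation control. On any connected unweighted graph with identical resource dynamics, generic costs and the graph are determined, up to relabeling, by the exact record of one participant from rest. With generic known first-order lags and no droop, they are determined by the aggregate signals.

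Several questions remain open. We have not treated second-order units with unequal time constants and droop. Our proofs give no efficient reconstruction algorithm and no explicit bound on the tolerable noise. It would also be useful to know whether secret link weights hide each individual cost, since the dimension count above shows only that they leave some ambiguity in $K$.

\begin{thebibliography}{99}
\bibitem{wkh} C. Wu, S. Kar, and G. Hug, ``Enhanced secondary frequency control via distributed peer-to-peer communication,'' arXiv:1403.1868, 2014.
\bibitem{mandal} A. Mandal, ``Privacy preserving consensus-based economic dispatch in smart grid systems,'' in \emph{Future Network Systems and Security}, Springer, 2016.
\bibitem{farokhi} F. Farokhi, I. Shames, M. G. Rabbat, and M. Johansson, ``On reconstructability of quadratic utility functions from the iterations in gradient methods,'' arXiv:1509.05500, 2015.
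\bibitem{wang} J. Wang and P. Srikantha, ``Generator cost coefficients inference attack via exploitation of locational marginal prices in smart grid,'' arXiv:2503.20976, 2025.
\bibitem{kasis} A. Kasis, K. Khan, M. M. Polycarpou, and S. Timotheou, ``Privacy of distributed optimality schemes in power networks,'' arXiv:2201.10221, 2022.
\bibitem{hayhoe} M. Hayhoe, F. Barreras, and V. M. Preciado, ``A dynamical approach to efficient eigenvalue estimation in general multiagent networks,'' arXiv:2007.05340, 2020.
\bibitem{sieve} M. Nabi-Abdolyousefi and M. Mesbahi, ``A sieve method for consensus-type network tomography,'' arXiv:1111.0683, 2011.
\bibitem{vw1} H. J. van Waarde, P. Tesi, and M. K. Camlibel, ``Identifiability of undirected dynamical networks: A graph-theoretic approach,'' arXiv:1803.05247, 2018.
\bibitem{hendrickx} J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' arXiv:1803.05885, 2018.
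\bibitem{vw2} H. J. van Waarde, P. Tesi, and M. K. Camlibel, ``Topology identification of heterogeneous networks: Identifiability and reconstruction,'' arXiv:1909.11054, 2019.
\bibitem{hansson} A. Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.
\bibitem{friedland} S. Friedland, ``Inverse eigenvalue problems,'' \emph{Linear Algebra Appl.}, vol. 17, 1977.
\bibitem{hs} B. Huber and B. Sturmfels, ``A polyhedral method for solving sparse polynomial systems,'' \emph{Math. Comp.}, vol. 64, 1995.
\bibitem{kappeler} T. Kappeler, ``Isospectral potentials on a discrete lattice, III,'' \emph{Trans. Amer. Math. Soc.}, vol. 314, 1989.
\bibitem{gtt} S. J. Gortler, L. Theran, and D. P. Thurston, ``Generic unlabeled global rigidity,'' \emph{Forum Math. Sigma}, vol. 7, 2019.
\end{thebibliography}

\appendix[Small Measurement Errors]

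In the setting of Theorem~\ref{thm:main}, fix $G$, $r$, a generic $\alpha$, the sequence $P_\Sigma$, and a compact interval $\mathcal I\subset(0,\infty)$ containing all $\alpha_i$. We show that there are $\epsilon_0,c>0$, depending on these data and on the unit dynamics, with the following property. Suppose that a competitor on $n$ resources has all $\alpha'_i\in\mathcal I$, the same $P_\Sigma$, and
\[
|P'_{r'}(t)-P_r(t)|\le\epsilon\le\epsilon_0\qquad(t\le t_0+2n-2).
\]
Then some isomorphism $\pi:G\to G'$ with $\pi(r)=r'$ satisfies $|\alpha'_{\pi(i)}-\alpha_i|\le c\epsilon$ for all $i$.

By \eqref{eq:tri}, the vector $\mu=(\mu_0,\dots,\mu_{2n-2})$ is a fixed linear function of the record. So $\|\mu'-\mu\|=O(\epsilon)$. The proof of Theorem~\ref{thm:main} shows that, for fixed $G$ and $r$, the polynomial map $\alpha\mapsto\mu$ has finite generic fibers. Its derivative therefore has rank $n$ at the generic point $\alpha$. Hence there are a neighborhood $\mathcal U$ of $\alpha$ and a constant $c_1$ such that
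\[
\|\tilde\alpha-\alpha\|\le c_1\|\mu(\tilde\alpha)-\mu(\alpha)\|\qquad(\tilde\alpha\in\mathcal U).
\]

It remains to show that, for small $\epsilon_0$, every competitor is a relabeling of $(G,r,\tilde\alpha)$ for some $\tilde\alpha\in\mathcal U$. Otherwise, take a sequence of counterexamples with $\epsilon\to0$. By compactness, a subsequence has constant $(G',r')$ and convergent $\alpha'$. Its limit has exactly the same $\mu$, so by the proof of Theorem~\ref{thm:main} it is a relabeling of $(G,r,\alpha)$. The same relabeling puts the late terms of the subsequence in $\mathcal U$, a contradiction.

\end{document}
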